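# A short proof that continuous cover inequalities define facets of the mixed 0-1 knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand and Wolsey found two families of facets for the 0-1 knapsack set with positive weights and one unbounded nonnegative continuous variable: the continuous cover and continuous reverse cover inequalities. Each arises from a cover, or reverse cover, containing an item heavier than its excess. We reprove both results under the same hypotheses by one elementary argument. The left-hand side of the inequality is drawn as a row of equally spaced intervals, and the knapsack constraint says that certain other intervals are long enough to cover this row. Validity follows by measuring what each of them covers, and a triangular system of tight points gives the facet. No lifting theorem, superadditivity or rounding is used.

**Key words.** mixed 0-1 knapsacks – continuous cover inequalities – facets – interval covering

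## 1. Introduction

This note concerns the *mixed 0-1 knapsack* set

$$Y=\Big\{(y,s)\in B^n\times R^1_+ : \sum_{j\in N}a_jy_j\le b+s\Big\},$$

where $B=\{0,1\}$, $N=\{1,\dots,n\}$ and $a_j>0$ for all $j$. The main result of Marchand and Wolsey [6, Propositions 7 and 9] is that the *continuous cover* and *continuous reverse cover* inequalities define facets of conv($Y$). Their inequalities for single node flow sets come from these two families by substitution.

The proof in [6] starts from a rounding inequality in two variables and lifts it in two rounds. In each round a parametric optimization problem is solved, the resulting function has to be shown superadditive, and a theorem on sequence independent lifting is applied (see [8], and also [3]). Lifting is likewise the tool in the extensions to general integer variables by Atamtürk [1], to concave functions by Shi, Prokopyev and Zeng [7], and to both by Li, Wang, Chen and Dai [4]. It is surveyed in [5].

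The closest earlier work that avoids superadditivity is the *mingling* procedure of Atamtürk and Günlük [2], which also handles bounded integer variables. There each variable with a negative coefficient is assigned a set of variables with large positive coefficients, these sets being nested. The constraint is rewritten accordingly, mixed integer rounding is applied, and the outcome is identified with the inequalities of [6].

The proof below works on the constraint as it stands. It rests on one observation: an interval that meets $m$ members of a row of intervals must contain the $m-1$ gaps between them. This gives a max-min formula for the coefficients, and the same formula supplies the tight points. To pass between the two families we exchange $s$ with the slack of the constraint, a device taken from [6] and used also in [2].

In Section 2 we fix the definitions and introduce the max-min formula. In Section 3 we give the covering argument, exhibit the tight points, and read off the two families (Propositions 4 and 5). Section 4 contains some comments. No outside result is needed in the proofs.

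## 2. The mixed 0-1 knapsack set

We write $a(S)=\sum_{j\in S}a_j$ and $v^+=\max\{v,0\}$, and $e_j$ denotes the $j$-th unit vector.

**Definition 1.** *A set $C\subseteq N$ is a cover with excess $\lambda=a(C)-b$ if $0<\lambda<a_k$ for some $k\in C$. A set $T\subseteq N$ is a reverse cover with excess $\mu=b-a(N\setminus T)$ if $0<\mu<a_k$ for some $k\in T$.*

These are exactly the $k$-covers and $k$-reverse-covers of [6]. The index $k$ will play no further role.

To treat both at once, let $I\subseteq N$ and $d>0$ be such that $a_k>d$ for some $k\in I$. Number the items so that those $i\in I$ with $a_i>d$ are $1,\dots,r$, with $a_1\ge\dots\ge a_r$. Put $A_0=0$ and $A_m=a_1+\dots+a_m$, and define

$$\psi(u)=\max_{1\le m\le r}\ \min\{A_m-md,\ u-(m-1)d\}\qquad\text{for } u\ge0. \tag{1}$$

The term $m=1$ shows that $\psi\ge 0$. Our first proposition serves only to match (1) with the formulas in [6].

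**Proposition 1.**

$$\psi(u)=\begin{cases}u-id & \text{if } A_i\le u\le A_{i+1}-d,\quad i=0,\dots,r-1,\\ A_i-id & \text{if } A_i-d\le u\le A_i,\quad i=1,\dots,r-1,\\ A_r-rd & \text{if } u\ge A_r-d.\end{cases}$$

*Proof.* In (1) the first entry of the minimum increases with $m$ and the second decreases. Hence the terms with $m\le i$ are at most $A_i-id$, and those with $m>i$ are at most $u-id$. In the first range the larger of these bounds is $u-id$, and $m=i+1$ attains it. In the second range it is $A_i-id$, and $m=i$ attains it. In the third range all terms are at most $A_r-rd$, and $m=r$ attains this. □

Thus for $(I,d)=(T,\mu)$, $\psi$ is the function $\psi_T$ of [6]. For $(I,d)=(C,\lambda)$, $u-\psi(u)$ is the function $\phi_C(u)$ of [6]. We use these names below.

*Example 1.* We borrow from [6] the instance

$$7y_1+6y_2+5y_3+3y_4+2y_5\le 11+s.$$

The set $T=\{2,3,5\}$ is a reverse cover with $\mu=1$. Its weights are $6,5,2$, so

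$$\psi_T(u)=\max\{\min(5,u),\ \min(9,u-1),\ \min(10,u-2)\}.$$

In particular $\psi_T(7)=6$ and $\psi_T(3)=3$. □

## 3. Continuous cover inequalities

With $I$, $d$ and $\psi$ as in Section 2, and $J=N\setminus I$, consider the set

$$X=\Big\{(x,z)\in B^n\times R^1_+:\ \sum_{i\in I}a_ix_i\le d+z+\sum_{j\in J}a_jx_j\Big\}$$

and the inequality

$$\sum_{i\in I}(a_i-d)^+x_i\le z+\sum_{j\in J}\psi(a_j)x_j. \tag{2}$$

We show that (2) defines a facet of conv($X$). The two families are then (2) in two systems of coordinates.

### 3.1. Covering a row of intervals

**Proposition 2.** *Inequality (2) is valid for $X$.*

*Proof.* Let $(x,z)\in X$, $P=\{i\le r: x_i=1\}$ and $Q=\{j\in J:x_j=1\}$. As the right-hand side of (2) is nonnegative, we may assume that $P\ne\emptyset$.

Place on the real line a closed interval of length $a_i-d$, called a *block*, for each $i\in P$, leaving a gap of length $d$ between consecutive blocks. The total length of the blocks is the left-hand side of (2). Blocks and gaps together form a segment of length $a(P)-d$, and this is at most $z+a(Q)$ because $(x,z)\in X$. So the segment can be covered by intervals laid end to end, called *windows*: one of length $z$, and one of length $a_j$ for each $j\in Q$.

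The first window holds block length at most $z$. Suppose that the window of $j$ meets $m\ge1$ blocks. These blocks have total length at most $A_m-md$. The window also contains the $m-1$ gaps between them. So the block length that it holds is at most

$$\min\{A_m-md,\ a_j-(m-1)d\}\le\psi(a_j).$$

A window meeting no block holds $0\le\psi(a_j)$. Summing over the windows gives (2). □

*Example (continued).* Take $I=T$ and $d=1$, with $x_j=1$ for all five items and $z=2$. The blocks have lengths $5,4,1$, and the windows have lengths $a_1=7$, $a_4=3$ and $z=2$:

```
blocks    #####.####.#
windows   1111111444zz
```

The three windows hold $6\le\psi_T(7)$, $3\le\psi_T(3)$ and $1\le z$ units of block length. □

### 3.2. Tight points

**Proposition 3.** *Inequality (2) defines a facet of conv($X$).*

*Proof.* Every $x\in B^n$ is feasible for all large $z$, so conv($X$) has dimension $n+1$. Consider the following $n+1$ points $(x,z)$:

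i) $(0,0)$;

ii) $(e_i,\ (a_i-d)^+)$ for $i\in I$;

iii) $(e_j+e_1+\dots+e_m,\ (A_m-d-a_j)^+)$ for $j\in J$, where $m$ attains the maximum in (1) for $u=a_j$.

In each case $z$ is the least value for which $(x,z)\in X$. The points i) and ii) plainly satisfy (2) at equality. So do the points iii), because

$$A_m-md-(A_m-d-a_j)^+=\min\{A_m-md,\ a_j-(m-1)d\}=\psi(a_j).$$

With $I$ listed before $J$, the $x$-parts of the points ii) and iii) form a triangular matrix with unit diagonal. Hence the $n+1$ points are affinely independent. □

### 3.3. The two families

An invertible affine map carrying $Y$ onto $X$ carries facets to facets, so it remains only to change variables.

**Proposition 4** ([6, Proposition 9]). *If $T$ is a reverse cover with excess $\mu$, then*

$$\sum_{j\in T}(a_j-\mu)^+y_j+\sum_{j\in N\setminus T}\psi_T(a_j)y_j\le\sum_{j\in N\setminus T}\psi_T(a_j)+s \tag{3}$$

*defines a facet of conv($Y$).*

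*Proof.* Take $(I,d)=(T,\mu)$. Put $x_j=y_j$ for $j\in T$, $x_j=1-y_j$ for $j\notin T$, and $z=s$. Since $b=\mu+a(N\setminus T)$, this maps $Y$ onto $X$, and (2) becomes (3). □

**Proposition 5** ([6, Proposition 7]). *If $C$ is a cover with excess $\lambda$, then*

$$\sum_{j\in C}\min\{a_j,\lambda\}y_j+\sum_{j\in N\setminus C}\phi_C(a_j)y_j\le\sum_{j\in C}\min\{a_j,\lambda\}-\lambda+s \tag{4}$$

*defines a facet of conv($Y$).*

*Proof.* Take $(I,d)=(C,\lambda)$. Put $x_j=1-y_j$ for $j\in C$, $x_j=y_j$ for $j\notin C$, and

$$z=b+s-\sum_{j\in N}a_jy_j=s-\lambda+\sum_{j\in C}a_jx_j-\sum_{j\notin C}a_jx_j .$$

The knapsack constraint now reads $z\ge0$, and $s\ge 0$ is the defining constraint of $X$. So this invertible affine map carries $Y$ onto $X$. Substitute for $z$ in (2), and use $a_j-(a_j-\lambda)^+=\min\{a_j,\lambda\}$ and $a_j-\psi(a_j)=\phi_C(a_j)$. The result is

$$\lambda-\sum_{j\in C}\min\{a_j,\lambda\}x_j+\sum_{j\notin C}\phi_C(a_j)x_j\le s,$$

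which is (4). □

The intermediate Propositions 6 and 8 of [6] are the case $J=\emptyset$.

*Example (continued).* For $T=\{2,3,5\}$, inequality (3) is

$$6y_1+5y_2+4y_3+3y_4+y_5\le 9+s.$$

The set $C=\{1,2,4\}$ is a cover with $\lambda=5$. Here (1) gives $\psi(u)=\max\{\min(2,u),\min(3,u-5)\}$, so $\phi_C(5)=3$ and $\phi_C(2)=0$. Inequality (4) is

$$5y_1+5y_2+3y_3+3y_4\le 8+s.$$

Both agree with the facets listed in [6]. □

## 4. Comments

Two further facts from [6] come out of the argument, although it uses neither.

The first is that the order of lifting within each of the two groups of variables is immaterial. Fix $x=0$, start from $z\ge 0$, and free the variables one at a time, all of $I$ before any of $J$. At each stage the restriction of (2) is valid. The point of Proposition 3 attached to the variable just freed lies in the restricted set, is tight, and has that variable equal to one. Its coefficient therefore cannot be strengthened, and every such order produces (2).

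The second is superadditivity. Let $m$ attain the maximum in (1), and lay out the blocks $1,\dots,m$. The window of length $u$ that starts at their left end either contains them all, or lies inside the segment and loses at most $(m-1)d$ to gaps. Either way it holds at least $\psi(u)$. Together with the bound in the proof of Proposition 2, this shows that $\psi(u)$ is the greatest block length that a window of length $u$ can hold, over all rows of blocks. Cutting a window in two now gives $\psi(u+v)\le\psi(u)+\psi(v)$, which is the classical reason why a modulus of continuity is subadditive. Hence $\phi_C$ is superadditive on $R^1_+$, and $u\mapsto-\psi_T(-u)$ is superadditive on $R^1_-$.

The inequalities and the functions $\phi_C$ and $\psi_T$ are due to Marchand and Wolsey, and the tight points are optimal solutions of their lifting problems. What is new here, to our knowledge, is the covering proof based on (1). We have not revisited the other facets in [6], which come from the pure knapsack polytope or from lifting orders that interleave the two groups.
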